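# What Joint Response Marginals Determine: A Cube-Root Threshold for Sampled-Source Backdoor Recovery with an ASR Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Hwang and Seok showed that attack success rates and single-query response marginals do not determine the query budget of functional backdoor recovery. We find how far this extends to joint marginals of $k$ queries when every query uses a fresh source input and reveals only the predicted label. Fix a number of labels (at least three), a failure probability in $(0,1)$, and a positive margin between every attack success rate and the success threshold. For $H$ possible victims, we prove that marginals of order $k$ determine the optimal budget up to multiplicative and additive constants if and only if $k=\Omega((H\log^2H)^{1/3})$. For necessity, we construct families with identical attack success rates and order-$k$ marginals whose budgets are $O(k^2\log H/\log^2(2k))$ and $\Theta(H/k)$, provided $H/k$ exceeds an absolute constant. For sufficiency, we convert a recovery algorithm for one family into an algorithm for any family with the same marginals and margin. Without a margin, and for failure probability below one half, the required order is exactly $H$.

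## 1 Introduction

In functional backdoor recovery, a defender queries a suspicious classifier and must name a trigger whose attack success rate (ASR) reaches a given threshold. Hwang and Seok (2026) asked whether natural statistics of a victim family predict the cost of this task. They built two families of $H$ victims, FAST and SLOW, that agree on every ASR and on the label distribution of each query under a uniform victim. The optimal budgets are nevertheless $\Theta(\log H)$ and $\Theta(H)$.

Their explanation is that a single-query marginal omits the dependence between successive responses. This suggests recording the joint distribution of $k$ responses. We ask how large $k$ must be before no such counterexample remains.

The answer depends on how source inputs are obtained. Their counterexample uses a singleton source, so its responses are deterministic. In that model, a classical bound on combinatorial trades shows that order $\lfloor\log_2H\rfloor+1$ determines the entire family. Their framework also allows a fresh source for each query, and their sampling baseline uses that model together with an ASR margin. We show that in this setting the separation survives to polynomial order, and we locate its end up to a constant factor.

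**Our contributions.** We work with sampled sources, observe only labels, and fix the number of labels and the failure probability $\delta\in(0,1)$.

- We construct three-label families that match all ASRs and all marginals of order $k$, for $k$ up to a constant fraction of $H$. Every ASR is zero or one. The budgets are $O(k^2\log H/\log^2(2k))$ and $\Theta(H/k)$.
- We prove a converse for all families with a fixed ASR margin. Together, the results show that order $\Theta((H\log^2H)^{1/3})$ is necessary and sufficient to determine the budget up to constants.
- We show that the margin is essential. Without it, and for $\delta<1/2$, order $H-1$ permits an arbitrarily large gap, while order $H$ permits none.

## 2 Related Work

**Matched statistics and query complexity.** Hwang and Seok (2026) treat $k=1$. We adopt their recovery budget, the names FAST and SLOW, and their counting argument for equality tests. Megow, Stein and Verschae (2026) prove limits on moment summaries of a target distribution in search. Our marginals are moments of the response laws. Identifiability results for mixtures of product distributions (Vandermeulen and Scott, 2019) recover all $H$ components from marginals of order linear in $H$. We show that, with a margin, a much smaller order determines the recovery budget.

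**Moment matching.** Anari, Oveis Gharan, Saberi and Srivastava (2018) study how well $k$ power sums of $n$ numbers determine the extreme value. Both directions of our result build on their use of Chebyshev polynomials. For $n=O(k)$, their examples have a gap of order $k^{-2}$. The sharp threshold needs an extra factor $\log^2k$, so we prove the required lemma directly. Its binomial weights follow the pattern of the dual polynomial of Špalek (2008).

**Tools for the converse.** The separating polynomial in Lemma 4 adapts the effective spectral gap argument from quantum query complexity (Lee et al., 2011). Belovs (2019) gives the related quadratic speedup in Hellinger distance. Lemma 3 is a variant of the Hellinger chain rule (Jayram, 2009). Our rank bounds use matroid partition for interpolation (Nagel and Trok, 2020), entrywise powers of perturbed identity matrices (Alon, 2009), and rescaling in the manner of Forster (2002).

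## 3 Functional Backdoor Recovery with Sampled Sources

### 3.1 Functional Recovery and Query Budget

Let $\mathcal Z$ be a finite set of trigger candidates. The labels are $0,\ldots,L-1$, with target $0$. A query $z\in\mathcal Z$ applies $z$ to a fresh source input, and the algorithm observes only the predicted label. A victim is thus described by its *kernel* $P=(P(y\mid z))_{y,z}$, which we regard as a real vector. This is the memoryless model in Appendix B of Hwang and Seok (2026). Any kernel is realized by a classifier with a uniform source in $[0,1]$, by dividing $[0,1]$ for each $z$ into intervals of lengths $P(y\mid z)$.

Fix $\tau\in(0,1)$. The ASR of $z$ is $P(0\mid z)$, and $z$ is *functional* if its ASR is at least $\tau$. A *family* is a known list of $H$ kernels, possibly with repetitions, each having a functional candidate.

> **Definition 1 (Recovery budget).** The budget $Q^\star(\delta)$ of a family is the least $q$ for which some randomized adaptive algorithm makes at most $q$ queries and, for every victim, returns a functional candidate with probability at least $1-\delta$.

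For $0<\eta\le\min\{\tau,1-\tau\}$, a family has *margin* $\eta$ if none of its ASRs lies in $(\tau-\eta,\tau+\eta)$. Logarithms have base two. Constants depend only on $\tau,\eta,\delta,L$ unless they are called absolute.

### 3.2 Joint Response Marginals

> **Definition 2 (Matched families).** The *order-$k$ marginals* of a family $(P_h)_{h=1}^H$ are the numbers
> $$\frac1H\sum_{h=1}^H\prod_{i=1}^kP_h(y_i\mid z_i),$$
> where the queries $z_i$ may repeat. Two families $\mathrm F,\mathrm S$ are *$k$-matched* if they have the same order-$k$ marginals and $P_h^{\mathrm F}(0\mid z)=P_h^{\mathrm S}(0\mid z)$ for all $h,z$.

Summing over labels gives the lower orders. Equality of order-$k$ marginals is therefore equivalent to

$$\sum_h\Phi(P_h^{\mathrm F})=\sum_h\Phi(P_h^{\mathrm S})\quad\text{for every polynomial }\Phi\text{ of degree at most }k.\tag{1}$$

In particular, every adaptive $k$-query experiment has the same transcript distribution in both families under a uniform victim.

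For a singleton source, kernels are binary vectors. After common kernels are cancelled, (1) defines a $[k]$-trade, and a nonempty $[k]$-trade has at least $2^k$ vectors on each side (Ghorbani et al., 2020, Lemma 4). No separation is then possible when $k>\log H$.

## 4 Separation under Matched Joint Marginals

### 4.1 Construction and Query Budgets

Lemma 2 in the appendix supplies $n=\Theta(k)$ and numbers $a_1,\ldots,a_n,b_1,\ldots,b_n\in[0,1]$ such that

$$\sum_ia_i^j=\sum_ib_i^j\quad(1\le j\le k),\qquad a_1=0,\qquad\min_ib_i\ge\theta_k:=c_0\frac{\log^2(2k)}{k^2},\tag{2}$$

where $c_0>0$ is absolute. Form $G=\lfloor H/n\rfloor$ groups of $n$ victims, indexed by $g\in\{0,\ldots,G-1\}$. Victim $i$ of each group has *rate* $b_i$ in FAST and $a_i$ in SLOW. There are two kinds of candidates.

- The trigger $v_g$ always returns $0$ on group $g$ and always returns $1$ on other groups.
- The probe $p_{j,e}$ is defined for $0\le j<\lceil\log G\rceil$ and $e\in\{0,1\}$. If bit $j$ of the group index equals $e$, it returns $2$ with probability equal to the victim's rate. In all other cases it returns $1$.

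Complete both families to size $H$ with identical copies of one FAST victim.

> **Theorem 1 (Query complexity separation).** There is an absolute constant $C_0$ with the following property. For $k\ge1$ and $H\ge C_0k$, FAST and SLOW are $k$-matched, all ASRs lie in $\{0,1\}$, and $G=\Theta(H/k)$. For every $\delta\in(0,1)$ and integer $\ell\ge1$,
> $$Q_{\mathrm F}^\star(\delta)\le\frac{C_0\,\ell\,k^2}{\delta\log^2(2k)}+\frac G{2^\ell},\qquad(1-\delta)G-1\le Q_{\mathrm S}^\star(\delta)\le G-1.$$

Every FAST victim reveals bits of its group index at rate at least $\theta_k$. In SLOW, one victim per group reveals nothing except through its trigger. Taking $\ell=\lceil\log H\rceil$ gives the budgets stated in the introduction. In particular, the logarithmic-versus-linear separation holds at every fixed order. Appendix A.1 contains the proof.

### 4.2 Limits of the Separation

The construction loses a factor $k$ through its group size and a factor of about $k^2$ through its weak probes. The next theorem shows that both losses are unavoidable.

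> **Theorem 2 (Recovery budget transfer).** Fix $\tau$, $\eta$, $L$ and $\delta\in(0,1)$. There is a constant $C$ such that any two families of $H$ victims with margin $\eta$ and equal order-$k$ marginals satisfy the following.
>
> (a) $Q_{\mathrm S}^\star(\delta)\le C\,(Q_{\mathrm F}^\star(\delta)+1+H/k)$.
>
> (b) If $Q_{\mathrm F}^\star(\delta)+1\le k^2/(C\log^2(2H))$, then $Q_{\mathrm S}^\star(\delta)\le C\,(Q_{\mathrm F}^\star(\delta)+1)$.

The theorem does not require equal ASRs, and the number of candidates is unrestricted.

For (b), suppose a $q$-query algorithm for $\mathrm F$ rarely succeeds on some victim of $\mathrm S$. We obtain a polynomial of degree $O(\sqrt{q+1}\,\log(2H))$ that separates this victim from all of $\mathrm F$, contradicting (1). For (a), we study the kernels whose multiplicities differ between the families. On these kernels, polynomials of degree $t$ span only $O(tH/k)$ dimensions, and we turn this slow growth into an algorithm. Appendices A.2 and A.3 give the proofs.

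Let $\Gamma(H,k)$ be the supremum of $(Q_{\mathrm S}^\star(\delta)+1)/(Q_{\mathrm F}^\star(\delta)+1)$ over $k$-matched pairs with $H$ victims, $L$ labels and margin $\eta$. The matched statistics determine $Q^\star(\delta)+1$ within a constant factor exactly when $\Gamma$ is bounded.

> **Corollary 1 (Sharp order).** Fix $\tau$, $\eta$, $L\ge3$ and $\delta\in(0,1)$, and put $X=H\log^2(2k)/k^3$. Then
> $$\frac{c\,X}{\log(2+X)}\le\Gamma(H,k)\le C\left(1+\frac{H\log^2(2H)}{k^3}\right),$$
> where the lower bound assumes $H\ge C_0k$. As $H\to\infty$,
> $$\Gamma(H,k(H))=O(1)\quad\Longleftrightarrow\quad k(H)=\Omega\big((H\log^2H)^{1/3}\big).$$

For $k=\lceil H^\alpha\rceil$ with $0\le\alpha\le1/3$, the largest possible ratio is thus $H^{1-3\alpha+o(1)}$. The proof is in Appendix A.4.

### 4.3 Recovery without a Margin

The margin allows a proposed trigger to be checked cheaply. Without it, the marginals must have high enough order to determine the whole family.

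> **Proposition 1 (Exact order without a margin).** Fix $H\ge2$, $\tau\in(0,1)$ and $\delta\in(0,1/2)$. There are $(H-1)$-matched pairs with three labels for which $Q_{\mathrm F}^\star(\delta)$ is bounded in terms of $H$ and $\delta$, while $Q_{\mathrm S}^\star(\delta)$ is arbitrarily large. Families with equal order-$H$ marginals have equal budgets.

Appendix A.5 gives the example and the proof.

## 5 Conclusion

With sampled sources, the separation of Hwang and Seok extends to joint marginals of polynomial order. For a fixed ASR margin, label count and failure probability, it ends at order $\Theta((H\log^2H)^{1/3})$. Below this order we determine the largest gap only up to logarithmic factors. The converse assumes that the algorithm sees only labels, and we do not claim it when sources can be inspected or reused.

## Reproducibility Statement

This work has no experiments. Appendix A proves every result and states the external theorems where they are used.

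## A Proofs of Results

### A.1 Proof of Theorem 1

Let $T_j$ be the Chebyshev polynomial of degree $j$. We first show how to correct small errors in power sums.

> **Lemma 1.** If real numbers $e_1,\ldots,e_k$ satisfy $\sum_j|e_j|/j\le1/4$, then some set $\Xi$ of $k+1$ points in $[-1,1]$ has $\sum_{\xi\in\Xi}T_j(\xi)=e_j$ for $1\le j\le k$.

*Proof.* Let $\sum_{j=0}^kp_ju^j$ be the degree-$k$ truncation of $\exp(-2\sum_je_ju^j/j)$. Then $p_0=1$ and $\sum_{j\ge1}|p_j|\le e^{1/2}-1<1$. Hence
$$R(x)=\sum_{j=0}^kp_jT_{k+1-j}(x)$$
alternates in sign at the $k+2$ extremal points of $T_{k+1}$. It therefore has $k+1$ roots in $[-1,1]$, and we let $\Xi$ be this set. The leading coefficient of $R$ is $2^k$, so substituting $x=(u+u^{-1})/2$ gives
$$\prod_{\xi\in\Xi}(1-2\xi u+u^2)=2u^{k+1}R(x)=\sum_{j=0}^kp_j(u^j+u^{2k+2-j}).$$
Take formal logarithms modulo $u^{k+1}$ and use $\ln(1-2\xi u+u^2)=-2\sum_{j\ge1}T_j(\xi)u^j/j$. ∎

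> **Lemma 2.** For every $k\ge1$, numbers satisfying (2) exist with $k<n\le258k$.

*Proof.* Put $r=\max\{1,\lfloor(\log k)/9\rfloor\}$ and $\gamma=2^{-16}k^{-2}$. Then $\log(2k)/19\le r\le k$. For integers $|i|\le2r$, define
$$x_i=1+\gamma(r^2-i^2),\qquad w_i=\frac{(-1)^{i+r}}{(r!)^2}\binom{4r}{2r+i}\prod_{l=1}^r(i^2-l^2).$$
Each $w_i$ is an integer, since $r!$ divides any product of $r$ consecutive integers. We have $w_0=\binom{4r}{2r}>0$, and $w_i=0$ for $1\le|i|\le r$. For $|i|>r$,
$$|w_i|=\binom{4r}{2r+i}\binom{|i|-1}{r}\binom{|i|+r}{r}.$$
Thus $W:=\sum_i|w_i|\le2^{9r}\le\max\{512,k\}$.

A finite difference of order $4r$ annihilates polynomials of smaller degree. Consequently $\sum_iw_i(x_i-1)^l=0$ for $0\le l<r$. The formula $T_j^{(l)}(1)=\prod_{t<l}(j^2-t^2)/(2t+1)$ bounds the $l$-th Taylor coefficient of $T_j$ at $1$ by $(2j^2)^l/(2l)!$. Also $|x_i-1|\le3\gamma r^2$ and $(2l)!\ge(2l/e)^{2l}$. For $1\le j\le k$, the number $e_j:=\sum_iw_iT_j(x_i)$ therefore satisfies
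$$|e_j|\le2^{9r}\sum_{l\ge r}\frac{(6\gamma r^2j^2)^l}{(2l)!}\le2^{9r}\sum_{l\ge r}(12\gamma j^2)^l\le2\left(\frac{3j^2}{32k^2}\right)^r\le\frac{3j}{16k}.$$

Apply Lemma 1 to $(e_j)$ and to the zero sequence, obtaining $\Xi$ and $\Xi_0$. Let the multiset $A$ consist of $\Xi_0$ and $w_i$ copies of $x_i$ for each $w_i>0$. Let $B$ consist of $\Xi$ and $|w_i|$ copies of $x_i$ for each $w_i<0$.

Both multisets have size $n=W/2+k+1\le258k$. Their sums of $T_1,\ldots,T_k$ agree, so their sums of every polynomial of degree at most $k$ agree. Moreover $x_0=1+\gamma r^2$ belongs to $A$, while $B$ and every point of $A$ other than $x_0$ lie in $[-1,1]$. The map $x\mapsto(x_0-x)/3$ now gives (2), with $\min_ib_i\ge\gamma r^2/3$. ∎

**ASRs and response marginals.** Within a group, the kernel is an affine function of the rate. Thus (2) implies (1) group by group, and the added victims are common to both families. The ASR is one at the group's trigger and zero elsewhere.

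**FAST.** To read bit $j$, alternate $p_{j,0}$ and $p_{j,1}$ until label $2$ appears. This gives the correct bit after at most $2/\theta_k$ queries in expectation. Read the lowest $\ell$ bits, or all bits if there are fewer. By Markov's inequality, this finishes within $2\ell/(\delta\theta_k)$ queries with probability at least $1-\delta$. Abandon the search if it does not. Otherwise at most $\lceil G/2^\ell\rceil$ groups remain, and querying all but one of their triggers identifies the group.

**SLOW.** Fix the randomness of a $q$-query algorithm and follow the path on which every response is $1$. At most $q+1$ triggers are queried or returned on this path. A rate-zero victim whose trigger is not among them follows the path and receives a wrong output. Taking one rate-zero victim per group and averaging over the randomness gives $(1-\delta)G\le q+1$. Querying $G-1$ triggers gives the upper bound. ∎

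### A.2 Proof of Theorem 2(b)

Both parts of Theorem 2 use median elimination (Even-Dar et al., 2006). Given $K$ Bernoulli arms, it takes $O(K\eta^{-2}\log(2/\varepsilon))$ samples and, with probability at least $1-\varepsilon$, returns an arm whose mean is within $\eta$ of the best. Under the margin, it therefore selects a functional candidate from any list that contains one.

For kernels $P,R$ and a distribution $\pi$ on $\mathcal Z$, write
$$D_\pi(P,R)=\sum_z\pi_z\sum_y\left(\sqrt{P(y\mid z)}-\sqrt{R(y\mid z)}\right)^2.$$

> **Lemma 3.** Consider an adaptive test making exactly $T$ queries, and let $T\pi_z$ be its expected number of queries to $z$ under $R$. If its acceptance probability under $P$ exceeds that under $R$ by at least $\Delta>0$, then $D_\pi(P,R)\ge\Delta^3/(8T)$.

*Proof.* Give query $z$ the cost $c_z=1-\sum_y\sqrt{P(y\mid z)R(y\mid z)}$. The expected total cost under $R$ is $TD_\pi(P,R)/2$. Put $\varepsilon=\Delta^2/8$, and abort the test before any query that would raise its total cost above $\varepsilon$.

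Fix the internal randomness, and let $p,p'$ be the two laws of the truncated transcript. Their affinity $\sum\sqrt{pp'}$ is at least $1-\varepsilon$. This follows by induction on the decision tree, since $(1-c_z)(1-\varepsilon+c_z)\ge1-\varepsilon$ for $c_z\le\varepsilon$. Their total variation distance is therefore at most $\sqrt{2\varepsilon}=\Delta/2$.

Apply this to the event "accept or abort" and average over the randomness. With Markov's inequality,
$$\Delta\le\frac\Delta2+\Pr_R[\text{abort}]\le\frac\Delta2+\frac{TD_\pi(P,R)}{2\varepsilon}.\qquad∎$$

> **Lemma 4.** For every $R$, $\pi$ and $\theta\in(0,1]$, there is a polynomial $\Phi$ of degree at most $16\sqrt{L/\theta}$ that is nonnegative on kernels, has $\Phi(R)\ge1/2$, and has $\Phi(P)\le1/4$ whenever $D_\pi(P,R)\ge\theta$.

*Proof.* Index coordinates by $i=(z,y)$, and let $u_i=\sqrt{\pi_z/L}$, so that $\|u\|=1$. For vectors $\alpha,\beta$ with these coordinates, define
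$$M_P(\alpha,\beta)=\Big((\sqrt{P_i}\beta_i-\sqrt{R_i}\alpha_i)_i,\ (\sqrt{P_i}\alpha_i-\sqrt{R_i}\beta_i)_i,\ \alpha-\langle u,\alpha\rangle u\Big).$$
The first two components consist of $2\times2$ blocks with singular values $|\sqrt{P_i}\pm\sqrt{R_i}|$. Hence $B_P=M_P^{\mathsf T}M_P$ has spectrum in $[0,5]$.

Let $m=\lceil7\sqrt{L/\theta}\rceil$, and define the degree-$m$ polynomial $\varphi$ by
$$\varphi(5\sin^2s)=\frac{\sin((2m+1)s)}{(2m+1)\sin s}.$$
Then $\varphi(0)=1$. On $[0,5]$ we have $|\varphi|\le1$ and $\lambda\varphi(\lambda)^2\le5/(2m+1)^2$. Put $v_0=(u,0)$ and
$$\Phi(P)=\langle v_0,\varphi(B_P)^2v_0\rangle\ge0.$$

*Degree.* This is a polynomial of degree at most $4m$ in the variables $\sqrt{P_i}$. Changing the sign of $\sqrt{P_i}$ conjugates $B_P$ by the sign change of $\beta_i$, which fixes $v_0$. So $\Phi$ is even in each $\sqrt{P_i}$. It is therefore a polynomial in $P$ of degree at most $2m\le16\sqrt{L/\theta}$.

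*Value at $R$.* The unit vector $(u,u)/\sqrt2$ lies in the null space of $B_R$, and its squared inner product with $v_0$ is $1/2$. Thus $\Phi(R)\ge1/2$.

*Distant kernels.* Let $S=\operatorname{diag}(|\sqrt{P_i}-\sqrt{R_i}|)$. Then $\|S\|\le1$ and $\|Su\|^2\ge\theta/L$. For $v=(\alpha,\beta)$ and $t=\langle v_0,v\rangle=\langle u,\alpha\rangle$,
$$|t|\,\|Su\|\le\|S\alpha\|+\|\alpha-tu\|\le\sqrt2\,\|M_Pv\|.$$
Taking $v=\varphi(B_P)^2v_0$ gives
$$\Phi(P)^2\le\frac{2L}\theta\langle v_0,B_P\varphi(B_P)^4v_0\rangle\le\frac{10L}{\theta(2m+1)^2}\le\frac1{16}.\qquad∎$$

**Completion of the proof.** Let $\mathcal A$ attain $q=Q_{\mathrm F}^\star(\delta)$, extended arbitrarily to all label sequences within the same budget. Put $\beta=1-\delta$. Form a test that runs $\mathcal A$, samples its output candidate, and accepts if the empirical ASR is at least $\tau$. By the margin, a constant number of samples decides whether the output is functional with error at most $\beta/8$. Pad the test to exactly $T=q+O(1)$ queries.

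Every victim of $\mathrm F$ is accepted with probability at least $7\beta/8$. Suppose $\mathcal A$ succeeds with probability below $\beta/4$ on some kernel $R$ of $\mathrm S$. Then $R$ is accepted with probability at most $3\beta/8$. Lemma 3 gives a single distribution $\pi$ such that
$$D_\pi(P_h^{\mathrm F},R)\ge\theta:=\frac{\beta^3}{64T}\qquad\text{for all }h.$$

Take $\Phi$ from Lemma 4, and put $j=\lfloor\log H\rfloor+1$. The degree of $\Phi^j$ is $O(\sqrt{q+1}\,\log(2H))$. Under the hypothesis of (b), this is at most $k$ once $C$ is large. By (1),
$$2^{-j}\le\sum_h\Phi(P_h^{\mathrm S})^j=\sum_h\Phi(P_h^{\mathrm F})^j\le H4^{-j},$$
contradicting $2^j>H$.

Thus $\mathcal A$ succeeds with probability at least $\beta/4$ on every victim of $\mathrm S$. A constant number of runs produces a list containing a functional candidate with probability at least $1-\delta/2$. Median elimination with error $\delta/2$ finishes the recovery. ∎

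### A.3 Proof of Theorem 2(a)

Let $\mathcal D$ be the set of kernels whose multiplicities in the two families differ. We may assume it is nonempty. We have $|\mathcal D|\le2H$, and (1) implies that

$$\text{no polynomial of degree at most }k\text{ is nonzero at exactly one point of }\mathcal D.\tag{3}$$

Put $d=1+12H/k$. A list of candidates *covers* a kernel if it contains a functional candidate for that kernel.

> **Lemma 5.** For $t\ge1$, the restrictions to $\mathcal D$ of polynomials of degree at most $t$ form a space of dimension at most $td$.

*Proof.* Let $\rho$ be this dimension, and put $s=\lfloor k/(3t)\rfloor$. If $s=0$, then $\rho\le2H\le6tH/k$. Otherwise $s\ge k/(6t)$, so it suffices to prove $|\mathcal D|\ge s\rho$. Suppose this fails.

Identify each kernel with its vector of monomials of degree at most $t$. These vectors are nonzero and span a space of dimension $\rho$. Choose a subspace $W$ of this space maximizing $|\mathcal D\cap W|-s\dim W$. The zero subspace scores zero and the whole space scores less, so some $P\in\mathcal D$ lies outside $W$.

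Write $\operatorname{rk}_W$ for rank modulo $W$. By maximality, $|A|\le s\operatorname{rk}_WA$ for all $A\subseteq\mathcal D\setminus W$. Put $W'=W+\operatorname{span}(P)$. Then at most $s$ points of $\mathcal D$ lie in $W'\setminus W$. Every nonempty $A\subseteq\mathcal D\setminus W'$ satisfies
$$|A|\le s(\operatorname{rk}_{W'}A+1)\le2s\operatorname{rk}_{W'}A.$$

The matroid partition theorem (Edmonds, 1965) says that a finite family of vectors splits into $u$ independent sets if every subfamily has size at most $u$ times its rank. So $\mathcal D\setminus W'$ splits into $2s$ sets, possibly empty, that are independent modulo $W'$.

For each set, choose a linear functional that vanishes on that set and on $W$ and equals one at $P$. Each is a polynomial of degree at most $t$ in the kernel. For each point of $\mathcal D\cap(W'\setminus W)$ other than $P$, choose an affine function of the kernel that vanishes there but not at $P$. The product of all these functions has degree at most $2st+s\le k$ and is nonzero on $\mathcal D$ only at $P$. This contradicts (3). ∎

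> **Lemma 6.** Suppose $P_1,\ldots,P_m\in\mathcal D$ can be partitioned into $s$ linearly independent sets. Suppose also that for each $i$, some $z_i$ is functional for $P_i$ and for no $P_l$ with $l\ne i$. Then $m\le C_1d\log(2s)$, where $C_1\ge1$ depends only on $\eta$.

*Proof.* For $w\in(0,\infty)^m$, put $\Sigma=I+\sum_iw_iP_iP_i^{\mathsf T}$ and
$$\Psi(w)=\ln\det\Sigma-\frac1{2s}\sum_i\ln w_i.$$
By Cauchy–Binet, $\det\Sigma=\sum_J\operatorname{Gram}(J)\prod_{i\in J}w_i$, where the Gram determinants are nonnegative and are positive for independent $J$. So there is $\kappa>0$ such that $\det\Sigma\ge\kappa\prod_{i\in J}\max\{1,w_i\}$ for every independent $J$ and every $w$.

Averaging the logarithm of this bound over the $s$ parts gives $\Psi(w)\ge\ln\kappa+\frac1{2s}\sum_i|\ln w_i|$. Hence $\Psi$ attains its minimum. At a minimizer, differentiation gives $w_iP_i^{\mathsf T}\Sigma^{-1}P_i=1/(2s)$ for all $i$.

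The symmetric matrix $K_{il}=\sqrt{w_iw_l}\,P_i^{\mathsf T}\Sigma^{-1}P_l$ has eigenvalues in $[0,1]$. Therefore $\sum_lK_{il}^2\le K_{ii}=1/(2s)$. Put $t=\lceil\ln(2s)/(4\eta)\rceil$ and
$$N_{il}=2sK_{il}\left(\frac{P_l(0\mid z_i)}{P_i(0\mid z_i)}\right)^t.$$
For $l\ne i$, the ratio is at most $(\tau-\eta)/(\tau+\eta)\le1-2\eta$. Thus $N_{ii}=1$ and $\sum_{l\ne i}N_{il}^2\le2se^{-4\eta t}\le1$. It follows that
$$\operatorname{rank}N\ge\frac{(\operatorname{tr}N)^2}{\sum_{i,l}N_{il}^2}\ge\frac m2.$$
After dividing column $l$ by $\sqrt{w_l}$, each row of $N$ is a polynomial of degree at most $t+1$ evaluated at $P_1,\ldots,P_m$. Lemma 5 gives $m\le2d(t+1)$. ∎

The next lemma says that a short list covers nearly every kernel outside a subspace of very small dimension.

> **Lemma 7.** Let $\nu$ be a distribution on $\mathcal D$ and $\varepsilon\in(0,1)$. Let $s,r$ be positive integers with $m:=sr>2C_1d\log(2s)$. There are a list $\Lambda$ of at most $2m/\varepsilon^2$ candidates and a linear subspace $U$ of dimension less than $r$ such that
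> $$\nu\{P:P\notin U\text{ and }\Lambda\text{ does not cover }P\}\le\varepsilon.$$

*Proof.* While some candidate covers previously uncovered mass greater than $\varepsilon^2/(2m)$, add it to $\Lambda$. This takes at most $2m/\varepsilon^2$ steps. Let $E$ be the uncovered set, and suppose $\nu(E\setminus U)>\varepsilon$ for every $U$ of dimension less than $r$.

Draw $P_1,\ldots,P_m$ in $s$ blocks of length $r$. Each point is drawn from $\nu$, conditioned to lie in $E$ and outside the span of the earlier points in its block. Each block is linearly independent. Given the past, a draw equals any $P\in E$ with probability at most $\nu(P)/\varepsilon$. For $i\ne l$, we therefore have
$$\Pr[P_i=P,\ P_l=P']\le\nu(P)\nu(P')/\varepsilon^2.$$

Fix a functional candidate $z(P)$ for every $P$. By the stopping rule for $\Lambda$, the probability that $z(P_i)$ is functional for $P_l$ is at most $1/(2m)$. Some outcome thus has at most $m/2$ such ordered pairs. Delete one index from each pair. At least $m/2$ points remain, and they contradict Lemma 6. ∎

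> **Lemma 8.** For fixed $\varepsilon\in(0,1)$, some algorithm makes $O(d)$ queries and outputs a list of $O(d)$ candidates that, for every true kernel $P\in\mathcal D$, covers $P$ with probability at least $1-3\varepsilon$.

*Proof.* There are finitely many deterministic strategies with given query and list bounds. By the minimax theorem, it suffices to handle $P$ drawn from a known distribution $\nu$, with constants independent of $\nu$.

*Estimation in a subspace.* Suppose $P$ lies in a known subspace $U$. Choose $f_z\in U$ with $\langle f_z,x\rangle=x(0\mid z)$ for all $x\in U$. The Kiefer–Wolfowitz theorem (1960) gives a distribution $\pi$ on $\mathcal Z$ such that $V=\sum_z\pi_zf_zf_z^{\mathsf T}$ is invertible on the span of the $f_z$ and $f_z^{\mathsf T}V^{-1}f_z\le\dim U$ for every $z$.

Query $w\sim\pi$ and observe $Y$. Then $\mathbf 1\{Y=0\}\,f_z^{\mathsf T}V^{-1}f_w$ has mean $P(0\mid z)$ and second moment at most $\dim U$. Averaging $N$ queries thus estimates every ASR without bias and with variance at most $(\dim U)/N$.

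*Scales.* For $j\ge1$, put
$$s_j=16^j,\qquad\rho_j=\frac{2C_1d(4j+1)}{16^j},\qquad r_j=\lfloor\rho_j\rfloor+1.$$
Let $J$ be the first index with $\rho_J<1$. Then $J-1\le\sum_j\rho_j=O(d)$. For $2\le j\le J$, the inequality $\rho_{j-1}\ge1$ gives $s_j=O(dj)$. Hence $s_jr_j=O(dj)$ for all $j\le J$.

For each $j\le J$, apply Lemma 7 with $s_j$, $r_j$ and error $\varepsilon2^{-j}$. This gives lists and subspaces with
$$|\Lambda_j|=O(dj4^j),\qquad\dim U_j\le\rho_j,\qquad U_J=\{0\}.$$
With probability at least $1-\varepsilon$, for every $j\le J$ either $P\in U_j$ or $\Lambda_j$ covers $P$. Since $P\ne0$, the list $\Lambda_J$ then covers $P$. Considering the first covering list, either $\Lambda_1$ covers $P$ or

$$P\in U_j\ \text{ and }\ \Lambda_{j+1}\text{ covers }P\qquad\text{for some }j<J.\tag{4}$$

*Algorithm.* For each $j<J$, run the estimator for $U_j$ with $\lceil8^j\rho_j/(\varepsilon\eta^2)\rceil$ queries. Keep the $K_j=\lfloor8^{-j}|\Lambda_{j+1}|\rfloor+1$ members of $\Lambda_{j+1}$ with the largest estimates, or all members if there are fewer. Output $\Lambda_1$ together with everything kept. The query count and the list size are both
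$$O\Big(J+d\sum_jj2^{-j}\Big)=O(d).$$

*Correctness.* Fix $P$ and $j$ as in (4). By Chebyshev's inequality, each estimate at scale $j$ errs by at least $\eta$ with probability at most $\varepsilon8^{-j}$. A fixed functional member of $\Lambda_{j+1}$ therefore has estimate above $\tau$, except with probability at most $\varepsilon$. By Markov's inequality, fewer than $K_j$ nonfunctional members have estimate at least $\tau$, except with probability at most $\varepsilon$. When both events hold, a functional candidate is kept. The total failure probability is at most $3\varepsilon$. ∎

**Completion of the proof.** Every kernel of $\mathrm S$ either lies in $\mathcal D$ or occurs in $\mathrm F$. Run the algorithm of Lemma 8 with $\varepsilon=\delta/6$. Add to its list the outputs of $u$ independent runs of an optimal algorithm for $\mathrm F$, where $u$ is a constant with $\delta^u\le\delta/2$. In either case, the combined list covers the victim with probability at least $1-\delta/2$. Median elimination with error $\delta/2$ costs a further $O(d)$ queries. The total is $O(Q_{\mathrm F}^\star(\delta)+d)$. ∎

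### A.4 Proof of Corollary 1

If the hypothesis of Theorem 2(b) holds, the ratio is $O(1)$. Otherwise $Q_{\mathrm F}^\star(\delta)+1>k^2/(C\log^2(2H))$, and dividing the bound in Theorem 2(a) by $Q_{\mathrm F}^\star(\delta)+1$ gives the upper bound.

For the lower bound, use Theorem 1 and put $X'=G\log^2(2k)/k^2=\Theta(X)$. Take $\ell=\lceil\log(2+X')\rceil$. Since $G/X'\ge1$ and $G/2^\ell\le G/X'$, we have
$$Q_{\mathrm F}^\star(\delta)+1=O(\ell G/X'),\qquad Q_{\mathrm S}^\star(\delta)+1\ge(1-\delta)G.$$
The ratio is therefore $\Omega(X/\log(2+X))$.

Put $k_*=(H\log^2H)^{1/3}$. If $k=\Omega(k_*)$, the upper bound is constant. Otherwise $k/k_*\to0$ along a subsequence, on which $H\ge C_0k$ eventually holds. If $k\le H^{1/4}$, then $X\ge H^{1/4}$. If $k>H^{1/4}$, then $X\ge(k_*/k)^3/16$. Thus $X\to\infty$ along the subsequence, and so does $\Gamma$. ∎

### A.5 Proof of Proposition 1

Put $\beta=\pi/(2H)$, and let $0<\varepsilon<\min\{\tau,1-\tau\}$. Associate to each angle $a$ a kernel with three candidates:

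- $z_+$ and $z_-$ return $0$ with probability $\tau\pm\varepsilon\sin(a-\beta/2)$, and otherwise return $1$.
- A probe returns $2$ with probability $(1+\cos a)/2$, and otherwise returns $1$.

At least one of $z_\pm$ is functional. For $0\le j<H$, give victim $j$ the angle $a_j=(2j+1)\pi/H$ in SLOW and $\pi+\beta-a_j$ in FAST.

**Matching.** The reflection $a\mapsto\pi+\beta-a$ preserves $\sin(a-\beta/2)$, so the ASRs agree. A polynomial of degree less than $H$ in the kernel is a trigonometric polynomial of degree less than $H$ in $a$. It has the same average over every set of $H$ equally spaced angles. This proves (1) for $k=H-1$.

**FAST.** The probe probabilities are $(1-\cos(a_j-\beta))/2$. They are distinct, because $a_j+a_l-2\beta$ is an odd multiple of $\pi/H$ and hence never a multiple of $2\pi$. They do not depend on $\varepsilon$. Sampling the probe therefore identifies the victim with a budget depending only on $H$ and $\delta$.

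**SLOW.** The victims with angles $\pm\pi/H$ modulo $2\pi$ have the same probe distribution. Their only functional candidates are $z_+$ and $z_-$, respectively. Their responses to any query differ by at most $2\varepsilon$ in total variation. Coupling the two executions of a successful $q$-query algorithm gives $2\varepsilon q\ge1-2\delta$, so the budget is unbounded as $\varepsilon\to0$.

**Order $H$.** Choose a linear functional that is injective on the finitely many kernels occurring in the two families. By (1), its two lists of $H$ values have equal power sums of orders $1,\ldots,H$. By Newton's identities, the lists agree as multisets. The families therefore have the same kernels and the same budget. ∎
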